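# On the Global Convergence of Contrastive Learning in Resistor Networks with Hidden Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Resistor networks can train themselves by comparing the voltage across each edge in two equilibria. For circuits with hidden nodes, however, existing guarantees are local, conditional, or stop at stationarity. We address this problem with an idea from the scaling theory of predictive coding: an equilibrated energy is a rescaled loss. For linear circuits with one output, we prove that equilibrium propagation, coupled learning and target clamping converge geometrically to zero error on every graph and from every initialisation. The only requirement is that the dynamic range of the resistors exceeds an explicit task-dependent threshold, whose constant is optimal. With two outputs, each rule can fail on a solvable task, however large that range is. Finally, we show that a mean-field scaling of the readout gives convergence from random initialisation in wide nonlinear circuits with any number of outputs, provided that some hidden units learn slowly.

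## 1 Introduction

Can a circuit solve a task if each of its resistors sees only its own voltage? Target-clamped contrastive learning (Movellan, 1991), equilibrium propagation (EP; Scellier & Bengio, 2017; Kendall et al., 2020) and coupled learning (CL; Stern et al., 2021) all work under this restriction. Circuits of this kind have been built and can learn without a processor (Dillavou et al., 2022).

Their convergence is well understood when there are no hidden nodes, since target clamping then minimises a convex function (Huijzer et al., 2025). With hidden nodes, convexity is lost. McGinnis, Li & Mori (2026) asked which conditions guarantee learning and which structures prevent it, and proved convergence near a non-degenerate solution for small nudges. Van Waarde et al. (2026) showed that target clamping approaches stationary points along subsequences, and that those in the *interior* of the conductance range are solutions. This leaves undecided the stationary points at which some resistors are saturated, and hence the outcome of training.

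A separate line of work suggests how to proceed. In linear predictive coding networks, the equilibrated energy equals the squared error divided by a weight-dependent rescaling (Innocenti et al., 2024). Innocenti, Achour & Bogacz (2026) used this to split the update into a loss gradient and a rescaling gradient. They showed that the second term becomes negligible at large width under a mean-field parameterisation. We carry this approach over to circuits and ask:

***When do local learning rules train a resistor network with hidden nodes from an arbitrary starting point?***

The answer depends on the number of outputs. With one output, the rescaling is a function of the effective resistance. Its gradient need not be small, but its sign is always harmless, and global convergence follows (§3). With two outputs, the same term can trap learning at every width, although wide mean-field circuits with diverse units avoid such traps (§4). Related work and all proofs are in Appendix A.

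### 1.1 Summary of contributions

- For linear circuits with one output, every rule descends an explicit rescaled loss, including CL at a finite nudge (Proposition 1).
- On every such circuit, every representable target is learned at a geometric rate from every initialisation, once the dynamic range is large enough (Theorem 1; Corollary 1). For fully connected layered circuits, the required range is independent of both width and depth.
- For each rule, this conclusion is false with two outputs (Theorem 2).
- Wide circuits with one hidden layer of diodes, a mean-field readout and a slowly learning subpopulation fit arbitrary small labels on any number of outputs (Theorem 3; Corollary 2).

## 2 Background

### 2.1 Resistor networks

A circuit is a finite simple graph $G=(V,E)$ whose nodes are inputs, hidden nodes or outputs. We write $I$ for the set of inputs and $d=|I|$. We assume that the non-input nodes induce a connected graph, that each input has a neighbour among them, and that no edge joins two inputs. With one output this loses no generality, since any other part of the circuit has no influence on that output.

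The conductances $g$ lie in $\Omega=[\epsilon,M]^E$ with $0<\epsilon<M$. We call $\kappa=M/\epsilon$ the *dynamic range*.

**Free state.** We collect the voltages of a node over $P$ training examples into a vector in $\mathbb R^P$. Input $j$ is held at $x_j$, and output $o$ has target $y_o$. The free state $v^0$ minimises

$$\mathcal E(v;g)=\frac12\sum_{e\in E}g_e|\Delta_ev|^2,$$

where $\Delta_e v$ is the voltage drop across $e$. The prediction, residual and loss are

$$f_o=v^0(o),\qquad r_o=y_o-f_o,\qquad \mathcal L=\frac12\sum_o|r_o|^2.$$

### 2.2 Local learning rules

Each rule uses a second equilibrium $v^\nu$ with nudge $\nu$.

- **CL**, with $\nu=\eta\in(0,1]$, holds each output at $f_o+\eta r_o$. The case $\eta=1$ is **target clamping**.
- **EP**, with $\nu=\beta>0$, minimises $\mathcal E+\frac\beta2\sum_o|v(o)-y_o|^2$.

With step size $\tau$, and with $\Pi$ clipping each coordinate to $[\epsilon,M]$, the update is

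$$g_{t+1}=\Pi\big(g_t-\tau\Gamma(g_t)\big),\qquad \Gamma_e=\frac{|\Delta_ev^\nu|^2-|\Delta_ev^0|^2}{2\nu}.\tag{1}$$

We also allow $\nu=0$, defined by the limit $\Gamma_e=\langle\Delta_e\dot v,\Delta_ev^0\rangle$ with $\dot v=\partial_\nu v^\nu|_{\nu=0}$. A *rule* means any member of these two families.

## 3 Circuits with One Output

### 3.1 Every rule descends a rescaled loss

Let $s(g)$ be the effective resistance between the output and the inputs joined together. Let $h$ be the voltage profile obtained by holding the output at 1 and the inputs at 0.

> **Proposition 1 (Rescaled loss).** With one output, $v^\nu=v^0+\alpha h\,r$ and $\Gamma=\omega\nabla F$, where:
>
> | Rule | $\alpha$ | $F$ | $\omega$ |
> |---|---|---|---|
> | CL | $\eta$ | $\mathcal L/s^{\eta}$ | $s^{\eta-1}$ |
> | EP | $\beta s/(1+\beta s)$ | $\mathcal L/(1+\beta s)$ | $1$ |

The objective for EP has the same form as the equilibrated energy of predictive coding. For CL, the nudge enters as an exponent of the rescaling.

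### 3.2 Convergence on every graph

Let $X$ be the convex hull of the input vectors $x_j$, with diameter $D>0$. Every prediction lies in $X$. If $y\in X$, we define the *margin* $\delta$ as the distance from $y$ to the relative boundary of $X$. Otherwise we set $\delta=-\operatorname{dist}(y,X)$.

Let $n$ be the number of non-input nodes and $m$ the number of edges that touch an input. Call $G$ *input-dense* if every node adjacent to one input is adjacent to all of them. Set

$$\chi=\begin{cases}d&\text{if $G$ is input-dense},\\ nm&\text{otherwise}.\end{cases}$$

> **Theorem 1 (Global convergence with one output).** Fix a circuit with one output, a task and a rule. There is $\tau_0>0$ such that the following hold for all $0<\tau\le\tau_0$ and all $g_0\in\Omega$.
>
> (i) If $\kappa\delta>\chi D$, then $g_t$ converges to a point with $f=y$. Moreover, $|r_t|\le Ke^{-a\tau t}|r_0|$, where $K,a>0$ do not depend on $g_0$ or $\tau$.
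>
> (ii) For an arbitrary target, $\limsup_t|r_t|\le2\,(\chi D/\kappa-\delta)_+$.

Fully connected layered circuits are input-dense, so they need only $\kappa>dD/\delta$, whatever their size. Part (ii) covers noisy labels: if $y\notin X$, the limiting error is at most $2\operatorname{dist}(y,X)+2\chi D/\kappa$.

To see why the theorem holds, project the average of the two equilibria onto the residual. This gives a scalar potential $U$. Unless the task is solved, $U$ rises along a path from the output to some input, and the rule tries to strengthen a steep edge of that path. If this edge is saturated at $M$, it carries a large current, which must drain somewhere. It cannot drain through the output, because the rescaling term can only make the output a source. It must therefore drain into inputs, through edges that the rule is trying to weaken. These edges cannot all be at $\epsilon$ and still carry that much current, so learning continues.

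> **Corollary 1 (Representable targets are learned).** If a circuit with one output can represent $y$ with some positive conductances, then $\delta>0$, and every rule learns $y$ from every initialisation whenever $\kappa>\chi D/\delta$. This threshold cannot be multiplied by a universal constant smaller than one, in either case of the definition of $\chi$.

In the examples that show optimality (§A.3.4), no solution exists in $\Omega$ slightly below the threshold.

> ***Takeaway 1:*** *With one output, hidden nodes do not obstruct local learning. In the worst case, finding a solution needs essentially the same dynamic range as representing one.*

## 4 Circuits with Several Outputs

Consider one hidden layer of width $N$, fully connected to the inputs and to $k$ outputs. Hidden unit $i$ has input conductances $w_{ij}$ and readout conductances $b\,c_{oi}$, with $w_{ij},c_{oi}\in[\epsilon,M]$ and $b\in(0,1]$. Given relative learning rates $\gamma_i\in(0,1]$, we update

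$$c_{oi}\leftarrow\Pi(c_{oi}-\tau\Gamma_{oi}),\qquad w_{ij}\leftarrow\Pi(w_{ij}-\tau\gamma_i b^{-1}\Gamma_{ij}).\tag{2}$$

Taking $b=\gamma_i=1$ recovers Eq. 1. Taking $b=1/N$ gives the circuit analogue of the mean-field parameterisation.

### 4.1 Two outputs can trap every rule

> **Theorem 2 (Stable failure with two outputs).** Let $\kappa\ge25$ and $P=1$.
>
> (a) Take the circuit above with inputs $\pm1$, targets $\pm\frac12$, any even $N$, any $b\in(0,1]$ and $\gamma_i=1$. The task has an exact solution within the conductance bounds. Fix a rule with $\nu>0$, and a configuration in which all $w_{ij}$ share one value in $(\epsilon,M)$ and all $c_{oi}$ are equal. For every sufficiently small $\tau$, this configuration has a neighbourhood from which both outputs converge to 0.
>
> (b) There is a circuit with eight edges and two outputs, and a task solvable in $\Omega$, for which both rules with $\nu=0$ have an attracting fixed point with non-zero error. The graph and the task do not depend on $\kappa$.

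At the uniform configurations in (a), the loss gradient vanishes. Only the rescaling term acts, and it pushes every readout to its lower bound before the hidden units can specialise.

### 4.2 Convergence at large width

Theorem 2 shows that width cannot help without some diversity among the hidden units. We now give a sufficient condition, which also covers nonlinear circuits.

Each hidden unit may have an ideal diode to ground. This constrains its voltage to $[0,\infty)$ or $(-\infty,0]$ when the energy is minimised. Let $\pi_i$ be the corresponding entrywise clipping, or the identity if there is no diode. The *feature* of unit $i$ is

$$\phi_i=\pi_i\Big(\sum\nolimits_jw_{ij}x_j\Big/\sum\nolimits_jw_{ij}\Big).$$

Let $B=2b_0\sqrt P$, where $b_0>0$ bounds the absolute entries of all inputs and targets.

> **Theorem 3 (Convergence of wide nonlinear circuits).** Use target clamping with $b=1/N$ and $N\ge8k\kappa^2$. Suppose that a set $S$ of hidden units has $\gamma_i\le(64k^3\kappa^6)^{-1}$, and that its initial features satisfy
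> $$\frac1N\sum_{i\in S}\langle\xi,\phi_i(0)-y_o\rangle_+\ge\frac{2B}{\kappa}\tag{3}$$
> for every output $o$ and unit vector $\xi\in\mathbb R^P$. Then, for all sufficiently small $\tau$, the conductances converge and
> $$\max_o|r_o(t)|\le2B\sqrt{k\kappa}\,\exp\Big(-\frac{B^2\,\tau t}{8k\kappa^2M}\Big).$$

The readouts and the units outside $S$ may start anywhere, and those units may learn at the full mean-field rate $\gamma_i=1$. The mechanism is the one identified by Innocenti et al. (2026): clamping moves each hidden voltage by only $O(1/N)$ times the error. The readouts therefore learn almost as if the hidden units were voltage sources.

> **Corollary 2 (Arbitrary labels from random initialisation).** Take $P$ distinct patterns, and supply each of their coordinates and the constant 1 with both signs. Independently for each unit, draw the $w_{ij}$ independently and uniformly from $[\epsilon,2\epsilon]$, and use fair coins to choose the diode orientation and membership of $S$. There are $y_*,\kappa_*>0$, depending only on the patterns, with the following property. With probability tending to one as $N\to\infty$, Eq. 3 holds for all $\kappa\ge\kappa_*$ and all targets with $|y_o|\le y_*$.

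Larger labels can be handled by amplifying the inputs, since the equilibria are positively homogeneous in the applied voltages.

> ***Takeaway 2:*** *With several outputs, the initialisation matters. At large width, a mean-field readout and a diverse, slowly learning subpopulation are enough for convergence.*

## 5 Discussion

### 5.1 Summary

Writing contrastive rules in terms of a rescaled loss allowed us to analyse them on the boundary of the conductance range. For linear circuits with sufficient dynamic range, convergence on every graph and from every initialisation holds with one output (Theorem 1) and fails with two (Theorem 2). Wide circuits admit a guarantee from random initialisation (Theorem 3).

### 5.2 Implications

Small nudges are usually motivated by the need to approximate a loss gradient, but they are hard to measure in hardware. Theorem 1 shows that a linear circuit with one output does not need them. It also turns the margin of a task into a specification for the resistors. Theorem 2 shows that the interior condition of van Waarde et al. (2026) cannot simply be removed, even for solvable linear tasks and arbitrarily wide circuits.

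### 5.3 Limitations and future directions

**Rates.** Our lower bound on the rate in Theorem 1 decays exponentially with the radius of the graph. In Theorem 3, the rate per unit time $\tau t$ is independent of $N$, but the admissible step size may depend on it.

**Slow units.** We do not know whether Corollary 2 leads to convergence when every unit has $\gamma_i=1$, or for deeper nonlinear circuits.

**Hardware model.** The results are theoretical. They assume noiseless full-batch updates, outputs read at single nodes, and $\epsilon>0$. In particular, they do not cover the variant of McGinnis, Kline & Mori (2026) in which vanishing edges are deleted.

## A Appendix

### A.1 General notation

We write $|\cdot|$ for the Euclidean norm and $z_+=\max(z,0)$. Each edge has a fixed, arbitrary orientation. The Laplacian is

$$(\mathsf Lv)(u)=\sum_{u'\sim u}g_{uu'}\big(v(u)-v(u')\big),$$

and $v$ is harmonic at $u$ if $(\mathsf Lv)(u)=0$.

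We use two standard facts (see Doyle & Snell, 1984). The first is summation by parts:

$$\sum_eg_e\,\Delta_e\psi\,\Delta_ev=\sum_u\psi(u)\,(\mathsf Lv)(u).$$

The second is the minimum principle: if $\mathsf Lv\ge0$ outside a non-empty set of nodes, then the scalar function $v$ attains its minimum on that set.

### A.2 Related work

**Convergence of physical learning.** The closest results are those of Huijzer et al. (2025), McGinnis, Li & Mori (2026) and van Waarde et al. (2026), described in §1. The last of these allows general monotone elements, which Theorem 1 does not. At zero nudge, McGinnis, Kline & Mori (2026) proved convergence for crossbars. For general graphs with one input, one ground and one output, they used the maximum principle to show that training either succeeds or sends a conductance to zero. Theorem 1 treats the boundary of the conductance range directly, for any number of inputs and examples and for finite nudges.

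**Rescaled losses.** Our starting point is the analysis of Innocenti et al. (2024, 2026). It is known that target clamping and finite-nudge EP descend a difference of energies (Movellan, 1991; Scellier et al., 2023). McGinnis, Li & Mori (2026) used a conductance-weighted loss as a local Lyapunov function. McGinnis, Kline & Mori (2026) noted that zero-nudge CL decreases a scalar error. We have not seen the objective $\mathcal L/s^\eta$ for intermediate $\eta$, or the current bound of Lemma 2, in earlier work.

**Optimisation tools.** Lemma 1 is a variant of the standard proximal Polyak–Łojasiewicz argument (Karimi et al., 2016). Keeping slow units near their initial values follows the logic of lazy training (Chizat et al., 2019). The use of weak feedback to control a clamped state goes back to Xie & Seung (2003).

### A.3 Derivation of global convergence with one output

#### A.3.1 Proof of Proposition 1

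Let $C=1/s=\sum_eg_e(\Delta_eh)^2$. Then $h$ is harmonic at hidden nodes and $(\mathsf Lh)(o)=C$. Hence $v^0+\alpha hr$ has the correct input values and is harmonic at hidden nodes. The condition at the output is $\alpha=\eta$ for CL and $\alpha C=\beta(1-\alpha)$ for EP. This gives the stated values of $\alpha$, all of which lie in $[0,1]$.

Put $\lambda=\alpha/\nu$. It equals 1 for CL and $s/(1+\beta s)$ for EP, including at $\nu=0$. Expanding Eq. 1 gives

$$\Gamma_e=\lambda\big[\Delta_eh\,\langle r,\Delta_ev^0\rangle+\alpha\mathcal L\,(\Delta_eh)^2\big].\tag{4}$$

For every $\psi$ vanishing on $I$, we have $\sum_{e'}g_{e'}\Delta_{e'}\psi\,\Delta_{e'}v^0=0$. Differentiate this with respect to $g_e$ at fixed $\psi$, and then take $\psi=h$. Since $\partial_ev^0$ vanishes on $I$, summation by parts yields

$$\Delta_eh\,\Delta_ev^0+C\,\partial_ef=0.$$

Thus $C\,\partial_e\mathcal L=\Delta_eh\,\langle r,\Delta_ev^0\rangle$. Since $h$ minimises the energy given its boundary values, we also have $\partial_eC=(\Delta_eh)^2$. Eq. 4 becomes

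$$\Gamma=\lambda\,[C\nabla\mathcal L+\alpha\mathcal L\nabla C].$$

This equals $C^{1-\eta}\nabla(C^\eta\mathcal L)$ for CL and $\nabla\big(\mathcal L/(1+\beta s)\big)$ for EP. ∎

#### A.3.2 A useful descent lemma

> **Lemma 1.** Let $F\ge0$ have a $\Lambda$-Lipschitz gradient on a compact convex subset $\Omega$ of a Euclidean space with norm $\|\cdot\|$. Run projected gradient descent with steps $\tau_t\in[\tau_-,\tau_+]\subset(0,1/\Lambda]$.
>
> (a) $F(g_t)$ is non-increasing, $\|g_{t+1}-g_t\|^2\le2\tau_+F(g_t)$, and $\max_{g'\in\Omega}\langle\nabla F(g_t),g_t-g'\rangle\to0$.
>
> (b) Let $\mu,R>0$. Suppose that for each $t<T$ there is $g'\in\Omega$ with
> $$\|g'-g_t\|\le R,\qquad\langle\nabla F(g_t),g_t-g'\rangle\ge\mu\sqrt{F(g_t)}.$$
> Suppose also that $\tau_-\mu\sqrt{F(g_0)}\le R^2$ and $q:=\tau_-\mu^2/(2R^2)\le1$. Then $F(g_t)\le(1-q)^tF(g_0)$ for $t\le T$, and $\sum_{t\le T}\sqrt{F(g_t)}\le2\sqrt{F(g_0)}/q$.

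*Proof.* The point $g_{t+1}$ minimises

$$J(z)=\langle\nabla F(g_t),z-g_t\rangle+\frac{\|z-g_t\|^2}{2\tau_t}$$

over $\Omega$, and smoothness gives $F(g_{t+1})\le F(g_t)+J(g_{t+1})$. Strong convexity and $J(g_t)=0$ give $J(g_{t+1})\le-\|g_{t+1}-g_t\|^2/(2\tau_t)$. This proves the first two claims.

Testing $J$ at $g_t+u(g'-g_t)$ with $u\in[0,1]$ gives

$$F(g_t)-F(g_{t+1})\ge u\,\langle\nabla F(g_t),g_t-g'\rangle-\frac{u^2\|g_t-g'\|^2}{2\tau_-}.$$

The left side tends to zero. Maximising the inner product over $g'$, and letting $t\to\infty$ and then $u\to0$, proves the third claim.

For (b), take $u=\tau_-\mu\sqrt{F(g_t)}/R^2$ to get $F(g_{t+1})\le(1-q)F(g_t)$. The bound on the sum follows from $\sqrt{1-q}\le1-q/2$. ∎

If (b) holds for every $T$, the steps are summable, so $g_t$ converges to a zero of $F$.

#### A.3.3 The current bound

Assume $r\ne0$ and put $\xi=r/|r|$. Define

$$U=\langle\xi,v^0\rangle+\frac\alpha2|r|\,h,\qquad\sigma=\max_{j\in I}U(j)-U(o).$$

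Eq. 4 factorises as

$$\Gamma_e=\lambda|r|\,\Delta_eh\,\Delta_eU.\tag{5}$$

The function $U$ is harmonic at hidden nodes, and $(\mathsf LU)(o)=\alpha|r|C/2\ge0$. Therefore

$$\mathsf LU\ge0\quad\text{at every non-input node}.\tag{6}$$

> **Lemma 2.** There is $\theta>0$, depending only on $G$ and $\kappa$, with the following property. If $g\in\Omega$ and $\sigma>\chi D/\kappa$, then some $g'\in\Omega$ satisfies
> $$\langle\Gamma(g),g-g'\rangle\ge\frac{\lambda\theta M}{n}\,|r|\,\Big(\sigma-\frac{\chi D}{\kappa}\Big).$$

*Proof.* By Eq. 6, $U$ attains its minimum on $I$. It attains its maximum on $I\cup\{o\}$, and hence on $I$ because $\sigma>0$. Since $U(j)=\langle\xi,x_j\rangle$ at the inputs, every edge has $|\Delta_eU|\le D$.

Let $d_{\max}$ be the largest degree. Harmonicity and $h\ge0$ give $h(u)\ge h(u')/(\kappa d_{\max})$ for every hidden node $u$ and neighbour $u'$. Hence, at all non-input nodes,

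$$h\ge h_*:=(\kappa d_{\max})^{-\ell},$$

where $\ell$ is the largest distance from $o$ within the non-input graph. Set $\theta=h_*/(\kappa|E|)$, and let $j^*$ be an input that maximises $U$. We first treat $\chi=nm$.

*Step 1: an edge to strengthen.* The current generated by $h$ is an acyclic flow from $o$ to the inputs. It decomposes into at most $|E|$ path flows: repeatedly subtract the largest possible flow along one path, which empties at least one edge each time.

At least $\epsilon h_*$ units reach $j^*$, so some path from $o$ to $j^*$ carries at least $\epsilon h_*/|E|$. Since conductances are at most $M$, the function $h$ falls by at least $\theta$ across each edge of this path.

The path has at most $n$ edges, and $U$ rises by $\sigma$ along it. It therefore contains an edge $e^*$, leaving a non-input node $p$, across which $U$ rises by at least $\sigma/n$. By Eq. 5,

$$\Gamma_{e^*}\le-\lambda|r|\theta\,|\Delta_{e^*}U|.$$

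*Step 2: edges to weaken.* Let $A$ be the set of edges $\{u,j\}$ with $j\in I$ and $U(u)>U(j)$. Then $|A|\le m$. Since $h(u)\ge\theta$ and $h(j)=0$,

$$\Gamma_e\ge\lambda|r|\theta\,|\Delta_eU|\quad\text{for } e\in A.$$

In particular, $e^*\notin A$.

Let $W$ be the set of non-input nodes $u$ with $U(u)\le U(p)$. Summing Eq. 6 over $W$ gives

$$\sum_{u\in W,\;u'\notin W,\;u'\sim u}g_{uu'}\big(U(u)-U(u')\big)\ge0.$$

Every positive term comes from an edge of $A$, because non-input nodes outside $W$ have larger $U$. The edge $e^*$ contributes $-g_{e^*}|\Delta_{e^*}U|$. Hence

$$g_{e^*}|\Delta_{e^*}U|\le\sum_{e\in A}g_e|\Delta_eU|.\tag{7}$$

*Step 3: the comparison point.* Let $g'$ equal $M$ on $e^*$, $\epsilon$ on $A$, and $g$ elsewhere. Using Eq. 7,

$$\begin{aligned}\langle\Gamma,g-g'\rangle&\ge\lambda|r|\theta\Big[(M-g_{e^*})|\Delta_{e^*}U|+\sum_{e\in A}(g_e-\epsilon)|\Delta_eU|\Big]\\&\ge\lambda|r|\theta\big[M|\Delta_{e^*}U|-\epsilon|A|D\big].\end{aligned}\tag{8}$$

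The bounds $|\Delta_{e^*}U|\ge\sigma/n$ and $|A|\le m$ prove the claim.

*Input-dense circuits.* Among the non-input nodes, some minimiser $p$ of $U$ is adjacent to an input. Otherwise, Eq. 6 would force every neighbour of a minimiser to be a minimiser, and by connectedness no node would be adjacent to an input.

Take $e^*=\{p,j^*\}$. Across this edge, $h$ falls by at least $\theta$ and $U$ rises by at least $\sigma$. Restrict $A$ to the edges at $p$, so that $|A|\le d$. Eq. 6 at $p$ gives Eq. 7, and Eq. 8 now gives the lower bound $\lambda|r|\theta M(\sigma-dD/\kappa)$. ∎

#### A.3.4 Combining the estimates

**Proof of Theorem 1.** We first check that $\max_j\langle\xi,x_j-y\rangle\ge\delta$. If $y\in X$, then $\xi$ is parallel to the affine hull of $X$, so $y+\delta\xi\in X$. If $y\notin X$, the point $y'\in X$ nearest to $y$ has $\langle\xi,y'-y\rangle\ge\delta$. In both cases the claim follows because a linear function on $X$ is maximised at some $x_j$. Therefore

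$$\sigma=\max_j\langle\xi,x_j-y\rangle+\Big(1-\frac\alpha2\Big)|r|\ge\delta+\frac{|r|}{2}.\tag{9}$$

On the compact set $\Omega$, the function $F$ is smooth. The factors $\omega$ and $\lambda$, and the rescaling that relates $F$ to $\mathcal L$, are bounded above and below by positive constants. By Proposition 1, Eq. 1 is projected gradient descent on $F$ with steps $\tau\omega(g_t)$. Lemma 1 therefore applies for small $\tau$, uniformly in $g_0$.

If $\kappa\delta>\chi D$, then Lemma 2 and Eq. 9 verify the hypothesis of Lemma 1(b) throughout $\Omega$, with $R=\operatorname{diam}\Omega$ and a constant $\mu>0$. (Where $r=0$, take $g'=g$.) This proves (i).

If (ii) failed, then both $|r_t|$ and $\delta+|r_t|/2-\chi D/\kappa$ would exceed a positive constant along a subsequence. Lemma 2 and Eq. 9 would then contradict the last claim of Lemma 1(a). ∎

**Proof of Corollary 1.** With positive conductances, $f$ is a convex combination of the $x_j$. The weight of $x_j$ is the probability that the conductance-weighted random walk from $o$ first meets $I$ at $j$, which is positive by our connectivity assumptions. A representable target thus lies in the relative interior of $X$, and Theorem 1(i) applies.

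For optimality, take $P=1$, one input at 1, all other inputs at 0, and $y=1-\delta$ with $0<\delta\le\frac12$. Then $D=1$.

In an input-dense circuit, the largest non-input voltage $v$ is attained at a node adjacent to the inputs. Current balance there gives $M(1-v)\ge(d-1)\epsilon v$. A solution therefore requires

$$\kappa\ge(d-1)(1-\delta)/\delta.$$

For the general case, join $o$ to the input at 1 by a path of $n\ge2$ edges, and directly to $m-1$ inputs at 0. Then $f\le\kappa/(\kappa+n(m-1))$, so a solution requires

$$\kappa\ge n(m-1)(1-\delta)/\delta.$$

The ratio of each bound to $\chi D/\delta$ tends to one as $\delta\to0$ and $d$ or $m$ grows. ∎

### A.4 Derivation of the traps (Theorem 2)

#### A.4.1 Positive nudge

**Solvability.** Give half of the hidden units conductance $M$ to input $+1$ and $\epsilon$ to input $-1$. Give them readout parameters $7\epsilon$ to the output with target $+\frac12$ and $\epsilon$ to the other output. Mirror these choices for the remaining units.

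The hidden voltages are then $\pm u$ and the outputs are $\pm3u/4$, where

$$u=\frac{\kappa-1}{\kappa+1+7b/2}>\frac23.$$

Along the segment from this configuration to a uniform one, the outputs remain opposite and end at zero. At some point they equal $\pm\frac12$.

**Collapse of the readouts.** At a uniform configuration, symmetry makes the free outputs and both sets of hidden voltages zero. The nudged outputs are $\pm\alpha'/2$, with $\alpha'=\eta$ for CL and $\alpha'=\beta/(\beta+Nbc)$ for EP, where $c$ is the common readout parameter. Hence $\Gamma=0$ on the input edges and $\Gamma=\alpha'^2/(8\nu)$ on the readouts. The latter is bounded away from zero, so the iterates stay uniform and reach a fixed point $g^\circ$ with $c=\epsilon$ in finitely many steps.

Let $Z$ be the face on which all $c_{oi}=\epsilon$. The update is continuous, and the readout components of $\Gamma$ exceed a positive constant near $g^\circ$. Trajectories that start close enough to the uniform configuration therefore land on $Z$, as close to $g^\circ$ as we wish. They remain on $Z$ while they stay near $g^\circ$.

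**Dynamics on $Z$.** On $Z$, the two free outputs share a value $f$. The equations at hidden nodes involve the outputs only through their mean. Adding the two output equations shows that the hidden voltages are those of a circuit with one output, target 0, readout conductances $2b\epsilon$, and nudge $\eta$ or $2\beta$. By Proposition 1, the input conductances follow projected gradient descent on the objective $F$ of this merged circuit, with steps comparable to $\tau$. This objective is comparable to $f^2$.

At $g^\circ$ we have $f=0$, while $\Delta_eh\,\Delta_ev^0\ne0$ on every input edge $e$. Eq. 4 thus gives $|\partial_eF|\ge\mu'\sqrt F$ in a ball around $g^\circ$, for some $\mu'>0$. Since the input conductances are interior, this coordinate can be moved by a fixed amount in either direction. Hence Lemma 1(b) applies while the iterates remain in the ball.

Lemma 1 bounds their total displacement by a constant times the value of $\sqrt F$ on landing. If they land close enough to $g^\circ$, they never leave the ball, and $f\to0$. ∎

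#### A.4.2 Zero nudge

Take inputs at $\pm1$ and $\pm2$. Join a hidden node $u$ to the inputs $1$ and $-2$, and a hidden node $u'$ to the inputs $-1$ and $2$. Join both to outputs $o$ and $o'$, with targets $\frac32$ and $-\frac32$. The task is invariant under the reflection that exchanges primed and unprimed nodes and negates voltages.

Set the edges $\{1,u\}$ and $\{u,o\}$ and their reflections to $M$, and the other four edges to $\epsilon$. With $\rho=(\kappa-1)/(\kappa+1)$, Kirchhoff's law gives

$$v^0(u)=\frac{\kappa-2}{(\kappa+1)(2-\rho^2)}\in(0,1),\qquad f_o=\rho\,v^0(u).$$

In particular, $r_o>\frac12$. For both rules, $\dot v$ is odd under the reflection, vanishes at the inputs, and has $\dot v(u)=\rho\,\dot v(o)/2$. For CL, $\dot v(o)=r_o$. For EP, $(M+\epsilon)(1-\rho^2/2)\,\dot v(o)=r_o$. Thus $\dot v(o)>0$ in both cases.

It follows that $\Gamma_e=\Delta_e\dot v\,\Delta_ev^0$ is strictly negative on $\{1,u\}$ and $\{u,o\}$, and strictly positive on $\{-2,u\}$ and $\{u,o'\}$. The same holds for their reflections. Every edge is therefore pushed towards the bound it occupies. These signs persist nearby, so all nearby trajectories reach this vertex of $\Omega$ in finitely many steps.

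At the opposite vertex,

$$f_o=\frac{\rho\,(2\kappa-1)}{(\kappa+1)(2-\rho^2)}.$$

This increases with $\kappa$ and equals $147/97>\frac32$ at $\kappa=25$. The segment between the two vertices preserves the reflection symmetry, so it contains an exact solution. ∎

### A.5 Derivation of convergence at large width

#### A.5.1 Useful estimates

All equilibrium voltages have entries in $[-b_0,b_0]$, since clipping to this interval preserves the constraints and cannot increase the energy. Differences between voltages, features and targets thus have norm at most $B$. Write

$$\bar r=\max_o|r_o|,\qquad\zeta=\frac{k\kappa}{N}\le\frac1{8\kappa}.$$

**Hidden voltages.** If the outputs have voltages $z_o$, then unit $i$ has voltage

$$\pi_i\left(\frac{\sum_jw_{ij}x_j+N^{-1}\sum_oc_{oi}z_o}{\sum_jw_{ij}+N^{-1}\sum_oc_{oi}}\right).$$

The outputs have total weight at most $\zeta$ in this average, and $\pi_i$ is 1-Lipschitz. The free and clamped voltages therefore satisfy

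$$|v_i^1-v_i^0|\le\zeta\bar r,\qquad|v_i^0-\phi_i|\le\zeta B.\tag{10}$$

**Contrastive function.** Let $Q=\mathcal E(v^1)-\mathcal E(v^0)$. We claim that

$$\epsilon\bar r^2/8\le Q\le kM\bar r^2/2.\tag{11}$$

For the upper bound, use the free hidden voltages as a trial clamped state. Since $f_o=\sum_ic_{oi}v_i^0/\sum_ic_{oi}$, this gives $Q\le\frac1{2N}\sum_{o,i}c_{oi}|r_o|^2$.

For the lower bound, expand the quadratic $\mathcal E$ around its constrained minimiser $v^0$. The linear term is non-negative, so

$$Q\ge\frac1{2N}\sum_{o,i}c_{oi}\,|r_o-(v_i^1-v_i^0)|^2\ge\frac\epsilon2(1-\zeta)^2\bar r^2.$$

**Gradient structure.** Both states minimise strongly convex quadratics over fixed convex sets, so they are Lipschitz functions of $(w,c)$. The envelope theorem gives $\partial Q/\partial w_{ij}=\Gamma_{ij}$ and $\partial Q/\partial c_{oi}=\Gamma_{oi}/N$, and these derivatives are Lipschitz. Eq. 2 is therefore projected gradient descent on $Q$ with step $\tau$, in the norm

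$$\|(w,c)\|^2=\frac1N\sum_i\Big(\sum_oc_{oi}^2+\frac1{\gamma_i}\sum_jw_{ij}^2\Big).$$

#### A.5.2 Proof of Theorem 3

Call a configuration *good* if $|\phi_i-\phi_i(0)|\le B/(4\kappa)$ for all $i\in S$.

**Descent at good configurations.** Suppose $\bar r>0$. Choose $o$ with $|r_o|=\bar r$ and put $\xi=r_o/\bar r$. By Eq. 10, $\Gamma_{oi}$ differs by at most $B\zeta\bar r$ from

$$\tilde\Gamma_i=\tfrac12\big(|y_o-v_i^0|^2-|f_o-v_i^0|^2\big)=\bar r\,\langle\xi,y_o-v_i^0\rangle-\tfrac12\bar r^2.$$

The formula for $f_o$ gives $\sum_ic_{oi}\tilde\Gamma_i=\frac12\bar r^2\sum_ic_{oi}\ge0$.

Set $c'_{oi}=M$ if $i\in S$ and $\langle\xi,\phi_i(0)-y_o\rangle>0$, and $c'_{oi}=\epsilon$ otherwise. Leave all other parameters unchanged. This point is within distance $M$ of the current one. By Eqs. 3 and 10,

$$\frac1N\sum_ic'_{oi}\tilde\Gamma_i\le\bar r\Big[-2\epsilon B+M\Big(\zeta B+\frac B{4\kappa}\Big)+\epsilon B\Big].$$

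Replacing $\tilde\Gamma_i$ by $\Gamma_{oi}$ costs at most $MB\zeta\bar r$ in the next sum. With Eq. 11, we obtain

$$\frac1N\sum_i(c_{oi}-c'_{oi})\Gamma_{oi}\ge\epsilon B\bar r\Big(\frac34-2\kappa\zeta\Big)\ge\frac{\epsilon B\bar r}2\ge\frac{\epsilon B}{\sqrt{2kM}}\sqrt Q.$$

Suppose that all iterates before time $T$ are good. For small $\tau$, Lemma 1(b) applies with $R=M$ and $q=\tau B^2/(4k\kappa^2M)$. Together with Eq. 11, it gives

$$\bar r_t\le2B\sqrt{k\kappa}\,(1-q)^{t/2}\quad(t\le T),\qquad\sum_{t<T}\tau\bar r_t\le\frac{16k^{3/2}\kappa^{5/2}M}{B}.\tag{12}$$

**The iterates stay good.** Eq. 10 implies $|N\Gamma_{ij}|\le k\kappa B\bar r$. By Eq. 12, each $w_{ij}$ moves by at most $16\gamma_ik^{5/2}\kappa^{7/2}M$ up to time $T$.

Each of the $d$ partial derivatives of the average that defines $\phi_i$ has norm at most $B/(d\epsilon)$. Hence, for $i\in S$,

$$|\phi_i(T)-\phi_i(0)|\le16\gamma_ik^{5/2}\kappa^{9/2}B\le\frac B{4\kappa}.$$

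By induction, every iterate is good. Eq. 12 then holds for all $t$, and the conductances converge by Lemma 1. ∎

#### A.5.3 Proof of Corollary 2

Let $z_1,\dots,z_P$ be the patterns. Before clipping, a feature has entries $\langle a,z_p\rangle+a_0$, and the support of $(a,a_0)$ contains a neighbourhood of zero. Both diode orientations occur. The support of $\phi_i$ therefore contains

$$\pm\big((\langle a,z_p\rangle+a_0)_+\big)_{p\le P}$$

for all sufficiently small $(a,a_0)$.

Fix a unit vector $\xi$, and choose $a$ so that the numbers $\langle a,z_p\rangle$ are distinct. Choose $a_0$ so that exactly one index with $\xi_p\ne0$ has $\langle a,z_p\rangle+a_0>0$. After scaling $(a,a_0)$ down and choosing the sign, we obtain a point of the support whose inner product with $\xi$ is positive.

By continuity and compactness of the unit sphere,

$$\rho_*:=\min_{|\xi|=1}\mathbb E\big[\mathbf 1_{i\in S}\,\langle\xi,\phi_i\rangle_+\big]>0.$$

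This constant depends only on the patterns, because the law of $\phi_i$ does not depend on $\epsilon$. The functions being averaged are bounded and uniformly Lipschitz in $\xi$, so the law of large numbers holds uniformly on the sphere. With probability tending to one, their empirical mean is at least $3\rho_*/4$ for every $\xi$.

Take $y_*=\min(1,\rho_*/4)$, so that $b_0$ can be chosen from the inputs alone. The left side of Eq. 3 is then at least $\rho_*/2$ whenever $|y_o|\le y_*$. The claim follows with $\kappa_*=\max(2,4B/\rho_*)$. ∎
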